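\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\AX}{\mathrm{ax}}
\newcommand{\CV}{\mathrm{cv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdw}{sdw}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
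\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The Norm Correction for Directionally Fine Families]
{The Norm Correction for Directionally Fine Families:
Redundancy and Sharp Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Separation of co-radiant sets by the generators of a directionally fine
family has so far required a correction by the norm. We ask when the
generators can replace this correction. In every real normed space of
dimension at least two, and for every convex directionally fine family,
positive combinations of two generators separate points from closed
co-radiant sets.

Whether the generators reproduce the correction itself is measured by the
distance from the negative norm to their closed convex conic hull. For the
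axial family this distance vanishes in the plane and in every
infinite-dimensional Banach space. Its largest value over incomplete spaces
is $1/3$.

In dimension $n$ the axial distance is at most $1/(2\sqrt n-1)$, and its
supremum is asymptotic to $1/(2\sqrt n)$. For $n\geq3$, no family of convex
cones improves the order $n^{-1/2}$. This order is therefore also the optimal
relative error for approximating symmetric convex bodies by Minkowski sums
of lower-dimensional convex sets.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A co-radiant set contains, with each of its points, the whole ray beyond
that point. Zaffaroni \cite{Z07} proved that a point outside a closed
co-radiant set can be separated from it, at a negative level, by a continuous
superlinear function. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM}
showed that the separator can be taken from a class fixed in advance. They
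start from a directionally fine family $\cF$ of cones \cite{GMcones} and its
adapted generators $\varphi$. A single generator cannot provide the required
separation in general, so they use the corrected functions
$(\alpha\varphi-\|\cdot\|)/\ell$.

Two closed convex cones of functions arise in this way. The cone $\cK_\cF$
is generated by the adapted generators, and $\cM_\cF$ is obtained by
adjoining $-\|\cdot\|$. In \cite[Theorem~6.1]{GM}, the bipolar identity for
radiant sets is proved for both cones, but the identity for co-radiant sets
is proved for $\cM_\cF$ and not for $\cK_\cF$. The enlargement is justified
by an example on the real line \cite[Remark~6.1]{GM}. This suggests the
question studied here: \emph{in which spaces is the norm correction really
needed?} The question has a qualitative form, whether $\cK_\cF$ already
separates points from co-radiant sets, and a stronger form, whether
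$\cK_\cF=\cM_\cF$.

We answer the qualitative form for all convex directionally fine families.
The real line is the only exception. In every other normed space, two
generators suffice for separation, for the negative bipolar identity, and
for the representation of cogauges (Theorem~\ref{thm:two} and
Corollary~\ref{cor:separation}).

The main results concern the stronger form. Let $\kappa_\cF(X)$ be the
distance, uniformly on the unit sphere, from $-\|\cdot\|$ to $\cK_\cF$. It
vanishes exactly when $\cK_\cF=\cM_\cF$. We write $\kappa_\AX$ for the axial
family and $\kappa_\CV$ for the family of all convex cones. The latter is a
lower bound for every directionally fine family consisting of convex cones.
Table~\ref{tab:main} summarizes Theorems~\ref{thm:infinite},
\ref{thm:john}, \ref{thm:universal}, and~\ref{thm:sharp}.

\begin{table}[htbp]
\centering\small
\caption{Suprema of $\kappa_\AX$ and $\kappa_\CV$ over classes of real
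normed spaces.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Class of spaces & $\sup\kappa_\AX$ & $\sup\kappa_\CV$\\
\midrule
dimension $1$ & $1$ & $1$\\
dimension $2$ & $0$ & $0$\\
dimension $n\geq3$ & $(\frac12+o(1))\,n^{-1/2}$ & of order $n^{-1/2}$\\
infinite-dimensional, complete & $0$ & $0$\\
incomplete & $1/3$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Thus, among Banach spaces, the two axial classes always coincide in
dimension two and in infinite dimension, and can differ in every other
dimension. In dimension $n$ the axial family has the optimal worst-case
order among all families of convex cones. Most of the work lies in the two
finite-dimensional lower bounds.

Section~\ref{sec:classes} reduces the stronger question to the approximation
of the norm by degenerate seminorms. Section~\ref{sec:two} treats separation,
and Section~\ref{sec:generation} proves the upper bounds.
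Sections~\ref{sec:universal} and~\ref{sec:sharp} give the lower bounds, first
for arbitrary convex cones and then, with the sharp constant, for axial
cones. Section~\ref{sec:comparison} discusses earlier work, and
Section~\ref{sec:conclusion} contains the conclusions.

\section{Generated classes and the correction defect}\label{sec:classes}

In this section, we recall the objects of \cite{GM}, define the correction
defect, and give the criteria by which it will be estimated.

Throughout, $X$ is a nonzero real normed space, with dual $X^*$, closed unit
ball $B_X$, and unit sphere $S_X$. Put $B(x,r)=x+rB_X$,
$\cone A=\{ta:t\geq0,\ a\in A\}$, and $\sdw A=\{ta:t\geq1,\ a\in A\}$.
A set $D$ is \emph{co-radiant} if $\sdw D=D$. The space $\cH(X)$ of
continuous positively homogeneous real functions on $X$ carries the norm
$\|p\|_\cH=\sup_{S_X}|p|$. Members of a family of cones are closed and
different from $\{0_X\}$ and $X$. In Euclidean spaces, $|\cdot|$ and
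$\ip{\cdot}{\cdot}$ denote the norm and inner product.

\begin{definition}\label{def:fine}
A family $\cF$ of cones is \emph{directionally fine} if to each $u\in S_X$
and $0<\eta<1$ there corresponds $C\in\cF$ with
\begin{equation}\label{eq:localized}
 u\in\intt C,\qquad C\subset\cone B(u,\eta).
\end{equation}
It is \emph{convex directionally fine} if a convex such $C$ always exists.
A pair $(C,u)\in\cF\times S_X$ is \emph{localized} if \eqref{eq:localized}
holds for some $0<\eta<1$.
\end{definition}

To each localized pair, \cite[Definition~3.3]{GM} assigns a Lipschitz
function $\varphi_{C,u}\in\cH(X)$ which is \emph{adapted}, meaning that
$C=\{\varphi_{C,u}\geq0\}$, $\varphi_{C,u}(u)=1$, and
$\varphi_{C,u}\leq\|\cdot\|$. These \emph{generators} form the set $\cG_\cF$.
For convex $C$ the choice is canonical. By \cite[Proposition~3.1]{GM}, the
canonical generator is superlinear and satisfies
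$\varphi_{C,u}(x+tu)=\varphi_{C,u}(x)+t$ for $t\in\R$. Hence it is given by
\begin{equation}\label{eq:canonical}
 \varphi_{C,u}(x)=\max\{t\in\R:x-tu\in C\}.
\end{equation}
Up to signs, this is the Gerstewitz functional \cite{GW}.

A \emph{norming pair} is a pair $(u,f)\in S_X\times S_{X^*}$ with $f(u)=1$.
Its projection and its \emph{axial functions} are
\[
 Q_{u,f}x=x-f(x)u,\qquad
 \varphi_{u,f,\delta}=f-\delta^{-1}\|Q_{u,f}\,\cdot\,\|,\quad\delta>0.
\]
Note that $\|Q_{u,f}\|\leq2$, $\ker Q_{u,f}=\R u$, and
$\{\varphi_{u,f,\delta}\geq0\}\subset\cone B(u,\delta)$. The set of all axial
functions is denoted by $\cG_\AX$.

\begin{definition}\label{def:defect}
Let $\cK_\cF$ and $\cM_\cF$ be the closed convex cones in $\cH(X)$ generated
by $\cG_\cF$ and by $\cG_\cF\cup\{-\|\cdot\|\}$, respectively. The
\emph{correction defect} of $\cF$ is
\[
 \kappa_\cF(X):=\dist(-\|\cdot\|,\cK_\cF).
\]
We use the subscript $\AX$ when $\cG_\cF$ is replaced by $\cG_\AX$, and the
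subscript $\CV$ when $\cF$ is the family of all convex cones.
\end{definition}

The classes are those of \cite[Definitions~6.1 and~6.3]{GM}. Clearly
$\cK_\cF=\cM_\cF$ if and only if $\kappa_\cF(X)=0$. If all members of $\cF$
are convex, then $\cG_\cF\subset\cG_\CV$, and so
\begin{equation}\label{eq:monotone}
 \kappa_\CV(X)\leq\kappa_\cF(X).
\end{equation}

Call a continuous seminorm \emph{degenerate} if it vanishes at a nonzero
vector, and \emph{axial} if it equals $\|Q_{u,f}\,\cdot\,\|$ for a norming
pair. Let $\cQ_\CV$ and $\cQ_\AX$ consist of the finite nonnegative
combinations of degenerate and of axial seminorms, respectively.

\begin{proposition}\label{prop:reduction}
For $\bullet\in\{\AX,\CV\}$, one has
$\kappa_\bullet(X)=\dist(\|\cdot\|,\cQ_\bullet)$. In particular,
$\kappa_\CV(X)\leq\kappa_\AX(X)$.
\end{proposition}

\begin{proof}
The operator $(Tp)(x)=-\frac12(p(x)+p(-x))$ is a linear contraction of
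$\cH(X)$ which sends $-\|\cdot\|$ to $\|\cdot\|$. It sends
$\varphi_{u,f,\delta}$ to $\delta^{-1}\|Q_{u,f}\,\cdot\,\|$, and a canonical
generator $\varphi_{C,u}$ to a continuous seminorm vanishing at $u$. Thus
$T\cK_\bullet\subset\cl\cQ_\bullet$, which gives
$\dist(\|\cdot\|,\cQ_\bullet)\leq\kappa_\bullet(X)$.

For the reverse inequality, we show that $-\cQ_\bullet\subset\cK_\bullet$.
In the axial case this follows from
\[
 \varphi_{u,f,\delta}+\varphi_{-u,-f,\delta}
 =-2\delta^{-1}\|Q_{u,f}\,\cdot\,\|.
\]
Now let $q$ be degenerate, and choose a norming pair $(u,f)$ with $q(u)=0$.
For $M>0$, put $\psi_\pm=\varphi_{\pm u,\pm f,1/2}-Mq$. These functions are
continuous and superlinear, and $\psi_\pm(x\pm tu)=\psi_\pm(x)+t$. The convex
cone $\{\psi_\pm\geq0\}$ contains $\pm u$ in its interior and lies in
$\cone B(\pm u,1/2)$. By \eqref{eq:canonical}, its canonical generator at
$\pm u$ is $\psi_\pm$. Hence $(\psi_++\psi_-)/(2M)\in\cK_\CV$, and these
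functions converge to $-q$ as $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:criteria}
Let $\bullet\in\{\AX,\CV\}$.
\begin{enumerate}[\upshape(i)]
\item If $q\in\cQ_\bullet$ and $a\|\cdot\|\leq q\leq b\|\cdot\|$, with
$a\geq0$ and $b>0$, then $\kappa_\bullet(X)\leq(b-a)/(b+a)$.
\item Let $\dim X<\infty$ and $\gamma>0$, and let $Z_0,Z_1$ be bounded random
vectors in $X$ with $\E\|Z_0\|=\E\|Z_1\|=1$. Suppose that
\begin{equation}\label{eq:test}
 \E q(Z_1)\geq(1+\gamma)\,\E q(Z_0)
\end{equation}
for every axial seminorm $q$ if $\bullet=\AX$, or for every degenerate
seminorm $q$ if $\bullet=\CV$. Then $\kappa_\bullet(X)\geq\gamma/(2+\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Proposition~\ref{prop:reduction} to $2q/(a+b)$.
For (ii), inequality \eqref{eq:test} extends to all $q\in\cQ_\bullet$ by
linearity. If $e$ is the distance from such a $q$ to the norm, then
$1+e\geq(1+\gamma)(1-e)$, that is, $e\geq\gamma/(2+\gamma)$.
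\end{proof}

\section{Negative-level separation by two generators}\label{sec:two}

In this section, we show that a second generator can take over the role of
the norm. The first step is to compare an arbitrary canonical generator with
an axial function.

\begin{lemma}\label{lem:domination}
Let $\cF$ be convex directionally fine, let $(u,f)$ be a norming pair, and
let $K>0$. Some superlinear $\varphi\in\cG_\cF$ satisfies $\varphi(u)=1$ and
$\varphi\leq f-K\|Q_{u,f}\,\cdot\,\|$.
\end{lemma}

\begin{proof}
Choose $0<\eta<1$ with $1-\eta\geq2K\eta$ and a convex $C\in\cF$ satisfying
\eqref{eq:localized}. Put $\varphi=\varphi_{C,u}$. For $x\in X$,
formula \eqref{eq:canonical} gives $x-\varphi(x)u=t(u+z)$ with $t\geq0$ and
$\|z\|\leq\eta$. Applying $f$ and $Q_{u,f}$, we obtain
$f(x)-\varphi(x)\geq t(1-\eta)$ and $\|Q_{u,f}x\|\leq2t\eta$. These two
inequalities prove the claim.
\end{proof}

Let $\cT_\cF\subset\cK_\cF$ be the set of functions $a\varphi+b\psi$, where
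$a,b>0$ and $\varphi,\psi\in\cG_\cF$ are superlinear.

\begin{theorem}\label{thm:two}
Let $\dim X\geq2$ and let $\cF$ be convex directionally fine. Let
$h:X\to\R\cup\{+\infty\}$ be lower semicontinuous and positively homogeneous,
with $h(0_X)=0$. For every $u\in S_X$ and every real $\beta<h(u)$, there
exist $p\in\cT_\cF$ and $\varepsilon>0$ such that
\[
 p(u)=\beta,\qquad p+\varepsilon\|\cdot\|\leq h.
\]
\end{theorem}

\begin{proof}
Lower semicontinuity at the origin and homogeneity give $M>0$ with $h\geq-M$
on $S_X$. Choose a norming pair $(v,g)$ with $v\neq\pm u$. Then
$Q_{v,g}u\neq0_X$, so Lemma~\ref{lem:domination} supplies a superlinear
$\psi\in\cG_\cF$ with $\psi(u)\leq-1$ and $\psi(-u)\leq-1$.

Fix a norming pair $(u,f)$ and $b>|\beta|+M$. Set
\[
 a=\beta-b\psi(u)>0,\qquad p_0=af+b\psi .
\]
Then $p_0(u)=\beta<h(u)$ and $p_0(-u)\leq-b<h(-u)$. Since $h-p_0$ is lower
semicontinuous, there is $0<\varepsilon<1$ such that $h-p_0\geq\varepsilon$
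on $B(u,2\varepsilon)\cup B(-u,2\varepsilon)$. Take $K$ with
$aK\varepsilon\geq\|p_0\|_\cH+M+\varepsilon$, let $\varphi$ be given by
Lemma~\ref{lem:domination} for $(u,f)$ and $K$, and put $p=a\varphi+b\psi$.
Then
\[
 p(u)=\beta,\qquad p\leq p_0-aK\|Q_{u,f}\,\cdot\,\|.
\]

Let $x\in S_X$. If $\|Q_{u,f}x\|\leq\varepsilon$, then
$1-\varepsilon\leq|f(x)|\leq1$. Hence $x$ lies in one of the two balls, and
$p(x)\leq p_0(x)\leq h(x)-\varepsilon$. Otherwise,
\[
 p(x)\leq\|p_0\|_\cH-aK\varepsilon\leq-M-\varepsilon\leq h(x)-\varepsilon.
\]
Homogeneity completes the proof.
\end{proof}

For a nonempty closed co-radiant set $D$ with $0_X\notin D$, let
$\rho_D(u)=\inf\{t>0:tu\in D\}$, $u\in S_X$, with $\inf\varnothing=+\infty$.
The \emph{cogauge} of $D$ is given by $\nu_D(tu)=t/\rho_D(u)$ for $t\geq0$.
For $E\subset X$ and $\mathcal B\subset\cH(X)$, the \emph{negative bipolar}
$(E^{\ominus_{\mathcal B}})^{\ominus_X}$ is the intersection of the sets
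$\{p\leq-1\}$, $p\in\mathcal B$, that contain $E$.

\begin{corollary}\label{cor:separation}
Let $\dim X\geq2$, let $\cF$ be convex directionally fine, and let $D$ be a
nonempty closed co-radiant set with $0_X\notin D$.
\begin{enumerate}[\upshape(i)]
\item For every $y\notin D$, some $p\in\cT_\cF$ satisfies
$p(y)>-1>\sup_Dp$ and has bounded convex superlevel $\{p\geq-1\}$.
\item For every $x\in X$,
\[
 \nu_D(x)=-\sup\{p(x):p\in\cT_\cF,\ p\leq0,\ \textstyle\sup_Dp<-1\}.
\]
\item If $E\neq\varnothing$ and $\dist(0_X,E)>0$, then
\[
 (E^{\ominus_{\mathcal B}})^{\ominus_X}=\cl(\sdw E)
 \quad\text{for }\mathcal B\in\{\cT_\cF,\cK_\cF\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \cite[Proposition~2.1]{GM}, $\rho_D$ is lower semicontinuous and bounded
below by $d=\dist(0_X,D)>0$, and $tu\in D$ exactly when $t\geq\rho_D(u)$.
Hence $h=-\nu_D$ is lower semicontinuous and nonpositive, and
$D=\{h\leq-1\}$. Every $p$ supplied by Theorem~\ref{thm:two} for this $h$
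satisfies $p\leq-\varepsilon\|\cdot\|$ and $\sup_Dp\leq-1-\varepsilon d$.

For (i), write $y=su$ with $s\geq0$ and $u\in S_X$, and choose $\beta<h(u)$
with $s\beta>-1$. For (ii), every admissible $p$ satisfies $p(u)\leq h(u)$.
Indeed, $p(\rho_D(u)u)<-1$ when $\rho_D(u)$ is finite, and $p(u)\leq0=h(u)$
otherwise. Letting $\beta\uparrow h(u)$ gives equality.
For (iii), each set $\{p\leq-1\}$ is closed and co-radiant, so the bipolar
contains $\cl(\sdw E)$. Part (i), applied to this hull, excludes all other
points.
\end{proof}

\begin{remark}\label{rem:optimal}
The number two and the hypotheses are optimal. Take $D=\{x:\|x\|\geq1\}$. A
nonnegative multiple of one generator is nonnegative somewhere on $D$; see
\cite[Remark~4.3]{GM}. In dimension one all generators are linear, so no
member of $\cK_\cF$ is negative on $D$; see \cite[Remark~6.1]{GM}.

To see that convexity is needed, let $\cF$ consist of all nonconvex closed
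cones in the Euclidean plane. It is directionally fine, as one sees by adding
a nearby ray to a narrow sector. If $\varphi$ is Lipschitz and adapted, so is
$\max\{\varphi,\varepsilon\varphi\}$ for $0<\varepsilon<1$, and this function
has positive mean on $S_X$ when $\varepsilon$ is small. With such generators,
every member of $\cK_\cF$ has nonnegative mean, and none is negative on $D$.
\end{remark}

For the axial family, both generators can be taken in $\cG_\AX$, because
$\varphi_{u,f,1/K}$ satisfies the conclusion of Lemma~\ref{lem:domination}.

\begin{example}
In the Euclidean plane, let $D=\{x:|x|\geq1\}$ and $y=(0,1/2)$, as in
\cite[Example~5.1]{GM}. The functions $\varphi_1=x_1-3|x_2|$ and
$\varphi_2=x_2-3|x_1|$ are axial, and $p=\frac34(\varphi_1+\varphi_2)$
satisfies $p\leq-\frac32(|x_1|+|x_2|)$. Thus
$p(y)=-\frac34>-1>-\frac32=\max_Dp$.
\end{example}

\section{Generation of the norm}\label{sec:generation}

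In this section, we bound the correction defect from above by averaging
seminorms whose kernels point in well-spread directions. In infinite
dimension these directions come from a standard consequence of the
Dvoretzky--Rogers theorem.

\begin{lemma}\label{lem:DR}
Let $V$ be an infinite-dimensional normed space, let $A$ be a dense subset of
$S_V$, and let $\varepsilon>0$. There exist $v_1,\dots,v_m\in A$ and $a_j>0$
with $\sum_ja_j=1$ and $\sum_ja_j|g(v_j)|\leq\varepsilon\|g\|$ for all
$g\in V^*$.
\end{lemma}

\begin{proof}
By \cite{DR}, the completion of $V$ contains an unconditionally convergent
series of nonzero vectors $z_j$ with $\sum_j\|z_j\|=\infty$. Unconditional
convergence gives $K=\sup_{\|g\|\leq1}\sum_j|g(z_j)|<\infty$. Choose $m$ with
$s=\sum_{j\leq m}\|z_j\|\geq2K/\varepsilon$. Put $a_j=\|z_j\|/s$, and take
$v_j\in A$ within $\varepsilon/2$ of $z_j/\|z_j\|$.
\end{proof}

\begin{theorem}\label{thm:infinite}
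Let $X$ be infinite-dimensional.
\begin{enumerate}[\upshape(i)]
\item If $X$ is complete, then $\cK_\AX=\cM_\AX$.
\item In general, $\kappa_\CV(X)=0$ and $\kappa_\AX(X)\leq1/3$.
\item If $X$ is the space of real polynomials with the norm of $L_1[0,1]$,
then $\kappa_\AX(X)=1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the norm-attaining functionals are dense in $S_{X^*}$ by the
Bishop--Phelps theorem \cite{BP}. Lemma~\ref{lem:DR}, applied in $X^*$,
therefore gives norming pairs $(u_j,f_j)$ and weights $a_j$ with
\[
 \Bigl|\sum_ja_j\|Q_{u_j,f_j}x\|-\|x\|\Bigr|
 \leq\sum_ja_j|f_j(x)|\leq\varepsilon\|x\|,\qquad\forall x\in X.
\]
Proposition~\ref{prop:reduction} yields $\kappa_\AX(X)=0$.

For (ii), apply Lemma~\ref{lem:DR} in $X$, with $\varepsilon<1/2$, to obtain
unit vectors $u_j$ and weights $a_j$. The seminorms
$q_j=\dist(\cdot,\R u_j)$ are degenerate. Let $(x,g)$ be a norming pair. If
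$q_j(x)=\|x-tu_j\|$, then $|t|\leq2$, and so $q_j(x)\geq1-2|g(u_j)|$. Hence
\[
 (1-2\varepsilon)\|\cdot\|\leq\sum_ja_jq_j\leq\|\cdot\|.
\]
For any norming pairs $(u_j,f_j)$ we also have
$q_j\leq\|Q_{u_j,f_j}\,\cdot\,\|\leq2\|\cdot\|$. Both assertions follow from
Lemma~\ref{lem:criteria}(i) as $\varepsilon\to0$.

For (iii), note that $X^*=L_\infty[0,1]$. A nonzero polynomial has finitely
many zeros, so every norming pair has the form $(u,\sgn u)$. Let
$q=\sum_{j\leq m}a_j\|Q_{u_j,f_j}\,\cdot\,\|\in\cQ_\AX$ and $s=\sum_ja_j$.
At a unit vector of $\bigcap_j\ker f_j$, the value of $q$ is $s$.
Next, choose $t_0\in(0,1)$ at which no $u_j$ vanishes, and let $x_k\in S_X$
be a positive multiple of $(1-(t-t_0)^2)^k$. The mass of $x_k$ concentrates
at $t_0$, and $f_j$ is constant near $t_0$. Thus $|f_j(x_k)|\to1$.
Integrating separately over a small interval around $t_0$ and over its
complement gives $\|x_k-f_j(x_k)u_j\|\to2$. Hence $q(x_k)\to2s$, and the
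distance from $q$ to the norm is at least $\max\{|s-1|,|2s-1|\}\geq1/3$.
\end{proof}

In finite dimension, suitable directions are the contact points in John's
theorem.

\begin{theorem}\label{thm:john}
If $\dim X=n<\infty$, some $q\in\cQ_\AX$ satisfies
\begin{equation}\label{eq:john}
 (1-n^{-1/2})\|\cdot\|\leq q\leq\|\cdot\|.
\end{equation}
Consequently,
\[
 \kappa_\CV(X)\leq\kappa_\AX(X)\leq\frac1{2\sqrt n-1}.
\]
Both defects equal $1$ if $n=1$, and both vanish if $n=2$.
\end{theorem}

\begin{proof}
Let $|\cdot|\leq\|\cdot\|$ be the Euclidean norm whose unit ball is the
ellipsoid of least volume containing $B_X$. John's theorem \cite{John} gives
finitely many vectors with $|u_j|=\|u_j\|=1$ and weights $a_j>0$ such that
\[
 \sum_ja_j=1,\qquad \sum_ja_j\ip{u_j}{x}u_j=\frac xn,\qquad\forall x\in X.
\]
With $f_j=\ip{u_j}{\cdot}$, each $(u_j,f_j)$ is a norming pair. Put
$q_0=\sum_ja_j\|Q_{u_j,f_j}\,\cdot\,\|$. The triangle and Cauchy--Schwarz
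inequalities give
\begin{align*}
 q_0(x)&\geq\Bigl\|\sum_ja_jQ_{u_j,f_j}x\Bigr\|=(1-1/n)\|x\|,\\
 q_0(x)&\leq\|x\|+\Bigl(\sum_ja_jf_j(x)^2\Bigr)^{1/2}
 =\|x\|+\frac{|x|}{\sqrt n}\leq(1+n^{-1/2})\|x\|.
\end{align*}
Dividing by $1+n^{-1/2}$ proves \eqref{eq:john}, and
Lemma~\ref{lem:criteria}(i) gives the bound for the defects.

For $n=1$, the only degenerate seminorm is zero. For $n=2$, approximate
$B_{X^*}$ by symmetric polygons, which are sums of symmetric segments. The
norm is then a limit in $\cH(X)$ of finite sums of functions $|g|$ with
$0\neq g\in X^*$. If $(u,f)$ is a norming pair with $g(u)=0$, the seminorms
$|g|$ and $\|Q_{u,f}\,\cdot\,\|$ have the same kernel, of codimension one,
and so are proportional. Hence $\kappa_\AX(X)=0$.
\end{proof}

\begin{example}\label{ex:zero}
For $n\geq2$, one has $\cK_\AX=\cM_\AX$ in $\ell_1^n$ and in $\ell_2^n$. In
the first space, the axial seminorms of the $n$ coordinate pairs add up to
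$(n-1)\|\cdot\|_1$. In the second, the average of the axial seminorms over
the sphere is a positive multiple of the norm.
\end{example}

\section{An obstruction for all families of convex cones}
\label{sec:universal}

In this section, we construct $n$-dimensional spaces in which every
directionally fine family of convex cones has defect at least $c/\sqrt n$.
For large $n$, the unit ball is the intersection of two cubes. We compare the
centres of its facets with random points on its faces of codimension two.
The norm equals $1$ at all these points, whereas every nonzero degenerate
seminorm is larger, on average, at the latter ones.

Two auxiliary facts are needed. The first is Kashin's theorem \cite{Kashin},
with an additional bound on inner products. We recall Szarek's volume
argument \cite{Szarek}, following \cite[Lecture~4]{Ball}, to show that both
properties hold at once.

\begin{lemma}\label{lem:kashin}
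For all sufficiently large $n$, there is a set $W\subset\R^n$ of $2n$
vectors, which is the union of two orthonormal bases, such that
$|\ip{w}{w'}|\leq n^{-1/3}$ for distinct $w,w'\in W$ and
\[
 \frac1{2n}\sum_{w\in W}|\ip wx|\geq\frac{|x|}{180\sqrt n},
 \qquad\forall x\in\R^n.
\]
\end{lemma}

\begin{proof}
Let $U$ be a Haar-distributed orthogonal matrix, and let $\sigma$ be the
uniform probability on the Euclidean sphere. Put $v(x)=\|x\|_1/\sqrt n$ and
$v_U(x)=\frac12(v(x)+v(Ux))\leq|x|$. The integral $\int v^{-n}d\sigma$ is the
ratio of the volume $(2\sqrt n)^n/n!$ of $\{v\leq1\}$ to that of the
Euclidean ball. This ball contains a cube of side $2/\sqrt n$, so the ratio
is at most $n^n/n!\leq e^n$. Since $v_U(x)^2\geq v(x)v(Ux)$, we get
$\E\int v_U^{-2n}d\sigma\leq e^{2n}$. Hence
$\int v_U^{-2n}d\sigma\leq2e^{2n}$ with probability at least $1/2$.

For such $U$, let $t\in(0,1]$ be the minimum of $v_U$ on the sphere. Then
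$v_U\leq2t$ on a cap of Euclidean radius $t$. The sphere is covered by at
most $(3/t)^n$ such caps, so $(t/3)^n(2t)^{-2n}\leq2e^{2n}$. This gives
$t\geq1/(24e^2)>1/180$.

By the cap estimate $\sigma\{x:x_1>s\}\leq e^{-ns^2/2}$, the probability that
some entry of $U$ exceeds $n^{-1/3}$ in modulus is at most
$2n^2\exp(-n^{1/3}/2)$, which tends to zero. For large $n$, choose $U$ with
both properties, and let $W$ consist of the standard basis and the rows
of $U$.
\end{proof}

The second fact provides a random point of the intersection of two cubes
that is spread in every direction.

\begin{lemma}\label{lem:spread}
Let $W\subset\R^n$ be a union of one or two orthonormal bases. There is a
random vector $Y$ with $\max_{w\in W}|\ip wY|\leq1$ and
\[
 \E|\ip hY|\geq|h|/10,\qquad\forall h\in\R^n.
\]
\end{lemma}

\begin{proof}
Put $\omega(t)=\max\{1-t^2,0\}^3$, and let $Y$ have density $\varrho$
proportional to $\prod_{w\in W}\omega(\ip wy)$. This density is of class
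$C^2$ and has compact support. On $(-1,1)$, set
\[
 k(t)=(-\log\omega)''(t)=\frac{6(1+t^2)}{(1-t^2)^2}.
\]
For $w\in W$, the density of $\ip wY$ has the form $\omega m_w$, where
$m_w(t)$ is proportional to the integral of the remaining factors over the
hyperplane $\ip wy=t$. Marginals of log-concave functions are log-concave
\cite{Prekopa}. Thus $m_w$ is even and log-concave, hence nonincreasing in
$|t|$. Since $k$ increases with $|t|$, Chebyshev's integral inequality gives
\[
 \E k(\ip wY)=\frac{\int_{-1}^1 k\,m_w\,\omega}{\int_{-1}^1m_w\,\omega}
 \leq\frac{\int_{-1}^1k\,\omega}{\int_{-1}^1\omega}
 =\frac{48/5}{32/35}=\frac{21}2.
\]

Let $|h|=1$. On $\{\varrho>0\}$,
\[
 \frac{(\partial_h\varrho)^2}{\varrho}
 =\partial_h^2\varrho+\varrho\sum_{w\in W}k(\ip wy)\ip wh^2 .
\]
The first term on the right integrates to zero, and
$\sum_{w}\ip wh^2\leq2$. Therefore the left side has integral at most $21$,
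and $\int|\partial_h\varrho|\leq\sqrt{21}<5$ by Cauchy--Schwarz. On each line
parallel to $h$, the maximum of $\varrho$ is at most half its total
variation. The density of $\ip hY$ is thus bounded by $5/2$, so that
\[
 \E|\ip hY|\geq\int_0^{1/5}(1-5s)\,ds=\frac1{10}.\qedhere
\]
\end{proof}

We can now prove the comparison inequality for degenerate seminorms.

\begin{proposition}\label{prop:ridges}
Let $n\geq3$, and let $W\subset\R^n$ be an orthonormal basis or a disjoint
union of two orthonormal bases. Suppose that $|\ip w{w'}|\leq1/6$ for
distinct $w,w'\in W$, and that, for some $0<\beta\leq1$,
\begin{equation}\label{eq:beta}
 \frac1{\#W}\sum_{w\in W}|\ip wx|\geq\beta|x|,\qquad\forall x\in\R^n.
\end{equation}
Let $X$ be $\R^n$ with the norm $\|x\|=\max_{w\in W}|\ip wx|$. Then
$\kappa_\CV(X)\geq10^{-4}\beta$.
\end{proposition}

\begin{proof}
Let $q$ be a degenerate seminorm. Choose $u$ with $|u|=1$ and $q(u)=0$, and
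put $L=\max_{|x|=1}q(x)$.

For the test vector, fix one of the bases $w_1,\dots,w_n$. Let $(i,j)$ be a
uniformly distributed ordered pair of distinct indices, let
$\varepsilon,\varepsilon'$ be uniform signs, and let $Y$ be given by
Lemma~\ref{lem:spread}, all independent. Write $P_{ij}$ for the orthogonal
projection onto $\{w_i,w_j\}^\perp$, and set
\[
 Z=\varepsilon w_i+\varepsilon'w_j+\tfrac12P_{ij}Y .
\]
In the fixed basis, two coordinates of $Z$ have modulus $1$ and the others
have modulus at most $1/2$. In the second basis, if there is one, all
coordinates have modulus at most $\frac26+\frac12(1+\frac26)=1$. Hence
$\|Z\|=1$. Put
\[
 a_i=q(w_i),\qquad a=\E a_i,\qquad b=\E|\ip{w_i}u|,\qquad
 \Delta=\E q(Z)-a .
\]
We claim that
\begin{equation}\label{eq:claim}
 \Delta\geq Lb/4980.
\end{equation}

By Hahn--Banach, choose $g_1,\dots,g_n$ with $|\ip{g_i}{\cdot}|\leq q$ and
$\ip{g_i}{w_i}=a_i$. In particular, $\ip{g_i}u=0$. The variables
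$A=\varepsilon\ip{g_i}Z$ and $B=\varepsilon'\ip{g_j}Z$ are bounded above by
$q(Z)$, and
\begin{align*}
 A&=a_i+\varepsilon\varepsilon'\ip{g_i}{w_j}
 +\tfrac12\varepsilon\ip{P_{ij}g_i}Y,\\
 B&=a_j+\varepsilon\varepsilon'\ip{g_j}{w_i}
 +\tfrac12\varepsilon'\ip{P_{ij}g_j}Y .
\end{align*}
Both have mean $a$. Since $\max\{A,B\}=\frac12(A+B+|A-B|)$, it follows that
$\Delta\geq\frac12\E|A-B|$. The averages of $A-B$ and of $\varepsilon(A-B)$
over the signs are $a_i-a_j$ and $\frac12\ip{P_{ij}g_i}Y$, respectively.
Jensen's inequality and Lemma~\ref{lem:spread} therefore give
\[
 \Delta\geq\tfrac12\E|a_i-a_j|,\qquad
 \Delta\geq\tfrac1{40}\E|P_{ij}g_i| .
\]

For fixed $i$, the averages of $a_i-a_j$ and of $P_{ij}g_i$ over $j\neq i$
are
\[
 \frac n{n-1}(a_i-a)\qquad\text{and}\qquad\frac{n-2}{n-1}(g_i-a_iw_i).
\]
Here $(n-2)/(n-1)\geq1/2$. Moreover, $\ip{g_i}u=0$ implies
$|g_i-a_iw_i|\geq a_i|\ip{w_i}u|$. A second use of Jensen's inequality yields
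\[
 \E|a_i-a|\leq2\Delta,\qquad \E\bigl(a_i|\ip{w_i}u|\bigr)\leq80\Delta .
\]
Since $|\ip{w_i}u|\leq1$, adding these bounds gives $ab\leq82\Delta$. As
$b\leq1$ and $\Delta\geq0$, we obtain
\begin{equation}\label{eq:83}
 b\,\E q(Z)=ab+b\Delta\leq83\Delta .
\end{equation}

For a lower bound on $\E q(Z)$, note that some $g$ with $|g|\geq L$ satisfies
$|\ip g\cdot|\leq q$. Hence $\E q(Y)\geq L/10$. The conditional expectation
of $Z$ given $Y$ is $\frac12(1-\frac2n)Y$, so
$\E q(Z)\geq\frac16\E q(Y)\geq L/60$. Together with \eqref{eq:83}, this
proves \eqref{eq:claim}.

Finally, let $Z_0$ be uniform on $W$, and let $Z_1$ be the vector $Z$ built
from a uniformly chosen basis. Both have norm $1$, and their laws do not
depend on $q$. Averaging \eqref{eq:claim} over the bases and using
\eqref{eq:beta} and $\E q(Z_0)\leq L$, we get
\[
 \E q(Z_1)-\E q(Z_0)\geq\frac{\beta L}{4980}
 \geq\frac{\beta}{4980}\,\E q(Z_0).
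\]
Lemma~\ref{lem:criteria}(ii) gives
$\kappa_\CV(X)\geq\beta/(9960+\beta)\geq10^{-4}\beta$.
\end{proof}

\begin{theorem}\label{thm:universal}
There is an absolute constant $c>0$ with the following property. For every
$n\geq3$ there is an $n$-dimensional normed space $X$ such that every
directionally fine family $\cF$ consisting of convex cones in $X$ satisfies
\[
 \kappa_\cF(X)\geq\kappa_\CV(X)\geq\frac c{\sqrt n}.
\]
In particular, $\cK_\cF\neq\cM_\cF$ for all such families, and
$\cK_\AX\neq\cM_\AX$.
\end{theorem}

\begin{proof}
Choose $n_0\geq216$ so that Lemma~\ref{lem:kashin} holds for $n\geq n_0$. For
these $n$, apply Proposition~\ref{prop:ridges} with $\beta=1/(180\sqrt n)$.
For $3\leq n<n_0$, apply it to one basis, that is, to $\ell_\infty^n$, with
$\beta=1/n\geq1/\sqrt{n_0n}$. The remaining assertions follow from
\eqref{eq:monotone} and Proposition~\ref{prop:reduction}.
\end{proof}

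Passing to support functions gives a statement that does not mention cones.
Let $\mathcal S_n$ be the class of finite Minkowski sums of nonempty compact
convex subsets of $\R^n$ of dimension at most $n-1$.

\begin{corollary}\label{cor:minkowski}
Let $n\geq3$. For every origin-symmetric convex body $K\subset\R^n$, some
$S\in\mathcal S_n$ satisfies
\[
 (1-n^{-1/2})K\subset S\subset K.
\]
For a suitable origin-symmetric convex body $K$, the inclusions
$\lambda K\subset S\subset K$, with $\lambda>0$ and $S\in\mathcal S_n$, force
$\lambda\leq1-cn^{-1/2}$.
\end{corollary}

\begin{proof}
Norm $\R^n$ by the support function $h_K$. A degenerate seminorm is the
support function of a set lying in a hyperplane, so \eqref{eq:john} proves
the first assertion. For the second, let $K$ be the dual ball of the space in
Theorem~\ref{thm:universal}. The function $x\mapsto\frac12(h_S(x)+h_S(-x))$
belongs to $\cQ_\CV$ and lies between $\lambda h_K$ and $h_K$. Hence
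$1-\lambda\geq\kappa_\CV(X)\geq cn^{-1/2}$.
\end{proof}

\section{The sharp axial constant}\label{sec:sharp}

In this section, we show that the bound of Theorem~\ref{thm:john} is
asymptotically exact for the axial family. We use polytopes whose vertices
are nearly orthogonal. At such a vertex $w$, the triangle inequality
$\|Q_{u,f}w\|\leq1+|f(w)|$ is, on average, almost an equality. At a random
sign vector the relative increase of the norm is much smaller. Functionals on
$\R^n$ are identified with vectors.

\begin{lemma}\label{lem:vertices}
Let $w_1,\dots,w_N$ be Euclidean unit vectors spanning $\R^n$, with
$|\ip{w_i}{w_j}|\leq\theta\leq1/4$ for $i\neq j$. Let $X$ have unit ball
$\co\{\pm w_1,\dots,\pm w_N\}$. Let $(\pi_i)$ be a probability vector, and
let $\xi$ be uniform on $\{-1,1\}^n$. For a norming pair $(u,f)$, put
$\tau=\sum_i\pi_i|\ip f{w_i}|$. Then $\|w_i\|=1$ for all $i$, and
\begin{align}
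 \sum_i\pi_i\|Q_{u,f}w_i\|&\geq1+(1-4\theta)\tau-2\max_i\pi_i,
 \label{eq:vertices}\\
 \frac{\E\|Q_{u,f}\xi\|}{\E\|\xi\|}&\leq1+\frac{|f|\sqrt{2\log(2N)}}n .
 \label{eq:signs}
\end{align}
\end{lemma}

\begin{proof}
Since $B_X$ lies in the Euclidean ball, $\|w_i\|=1$. The dual norm is
$\|g\|_*=\max_j|\ip g{w_j}|$.

For \eqref{eq:vertices}, write $u=\sum_jc_jw_j$ with $\sum_j|c_j|\leq1$, so
that $|\ip{w_i}u|\leq\theta+|c_i|$. Fix $i$, and put
\[
 t=\ip f{w_i},\qquad s=1+(1-2\theta)|t|,\qquad
 g=sw_i-(1-2\theta)\sgn(t)f .
\]
Here $|t|\leq1$ and $s\leq2$. We have $\ip g{w_i}=1$, while
$|\ip g{w_j}|\leq2\theta+(1-2\theta)$ for $j\neq i$. Hence $\|g\|_*=1$, and
\begin{align*}
 \|Q_{u,f}w_i\|\geq\ip g{w_i-tu}
 &=1+(1-2\theta)|t|-st\ip{w_i}u\\
 &\geq1+(1-4\theta)|t|-2|c_i| .
\end{align*}
Summing with the weights $\pi_i$ proves \eqref{eq:vertices}.

For \eqref{eq:signs}, the maximal inequality for subgaussian variables gives
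$\E\|\xi\|_*\leq\sqrt{2\log(2N)}$. Since
$n=\ip\xi\xi\leq\|\xi\|\,\|\xi\|_*$, Jensen's inequality yields
$\E\|\xi\|\geq n/\sqrt{2\log(2N)}$. It remains to note that
\[
 \E\|Q_{u,f}\xi\|\leq\E\|\xi\|+\E|\ip f\xi|\leq\E\|\xi\|+|f|.\qedhere
\]
\end{proof}

We need vertices for which $\tau\geq(1-o(1))/\sqrt n$ for every norming pair.
They come from Taylor's equiangular systems \cite{Taylor}; see also
\cite{LS}. For every odd prime power $r$, there are $r^3+1$ unit vectors in
$\R^{r^2-r+1}$ whose pairwise inner products have modulus $1/r$.

\begin{lemma}\label{lem:taylor}
Let $(w_i)$ be such a system, let $k=r^2-r+1$, and let $f\in\R^k$. Denote by
$\tau_1$ and $M_1$ the mean and the maximum of the numbers $|\ip f{w_i}|$.
Then $\tau_1\geq M_1/r$ and $|f|^2\leq kM_1\tau_1$.
\end{lemma}

\begin{proof}
Put $t_i=\ip f{w_i}$. Since $r^3+1=k(r+1)$, the symmetric operator
$S=\sum_iw_i\otimes w_i$ satisfies
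\[
 \tr S=k(r+1),\qquad \tr S^2=(r^3+1)(1+r^3/r^2)=k(r+1)^2 .
\]
Hence $\tr\bigl((S-(r+1)I)^2\bigr)=0$, and $S=(r+1)I$. The mean of the
$t_i^2$ is therefore $|f|^2/k$, which gives the second inequality. Also
$(r+1)t_j=\sum_i\ip{w_i}{w_j}t_i$, so $r^2|t_j|\leq\sum_{i\neq j}|t_i|$ for
every $j$. Thus $\tau_1\geq(r^2+1)M_1/(r^3+1)\geq M_1/r$.
\end{proof}

These systems exist only in special dimensions. We fill the remaining
coordinates with the bases of Lemma~\ref{lem:kashin}.

\begin{theorem}\label{thm:sharp}
The axial correction defect satisfies
\[
 \lim_{n\to\infty}\sqrt n\,\sup_{\dim X=n}\kappa_\AX(X)=\frac12 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:john}, only the lower estimate is needed. Assume that $n$
is large.

For the construction, let $r$ be the largest prime not exceeding $\sqrt n$,
and put $k=r^2-r+1$ and $d=n-k$. The prime number theorem gives
$r/\sqrt n\to1$. Hence $d=o(n)$, while $d\geq r-1\to\infty$. In
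$\R^n=\R^k\oplus\R^d$, let $W_1\subset\R^k$ be Taylor's system, and let
$W_2\subset\R^d$ be given by Lemma~\ref{lem:kashin}. Define $X$ as in
Lemma~\ref{lem:vertices} from $W_1\cup W_2$. Put $\lambda=180\sqrt{d/n}$,
which tends to zero. Distribute the mass $1-\lambda$ uniformly on $W_1$ and
the mass $\lambda$ uniformly on $W_2$. Then $N\leq n^2$, we may take
$\theta=\max\{1/r,d^{-1/3}\}\to0$, and
\begin{equation}\label{eq:weights}
 \max_i\pi_i\leq\max\Bigl\{\frac1{r^3},\frac{90}{\sqrt{dn}}\Bigr\}
 =o(n^{-1/2}).
\end{equation}

For the estimates, let $(u,f)$ be any norming pair, and write $f=(f_1,f_2)$.
Let $\tau_1$ and $M_1\leq1$ correspond to $f_1$ as in
Lemma~\ref{lem:taylor}. By Lemma~\ref{lem:kashin} and the choice of
$\lambda$,
\begin{equation}\label{eq:tau}
 1\geq\tau\geq(1-\lambda)\tau_1+|f_2|/\sqrt n .
\end{equation}
Since $\|f\|_*=1$, either $M_1=1$ or $|f_2|\geq1$. In the first case
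$\tau_1\geq1/r\geq1/\sqrt n$. In both cases, therefore,
\begin{equation}\label{eq:tau-lower}
 \tau\geq(1-\lambda)/\sqrt n .
\end{equation}
When $\lambda\leq1/2$, Lemma~\ref{lem:taylor} and \eqref{eq:tau} also give
$|f_1|^2\leq2n\tau$ and $|f_2|^2\leq n\tau^2\leq n\tau$. Consequently,
\[
 \frac{|f|\sqrt{2\log(2N)}}n
 \leq\tau\Bigl(\frac{6\log(2N)}{n\tau}\Bigr)^{1/2}
 \leq\tau\Bigl(\frac{12\log(2n^2)}{\sqrt n}\Bigr)^{1/2}.
\]

Let $Z_1$ take the value $w_i$ with probability $\pi_i$, and put
$Z_0=\xi/\E\|\xi\|$. Then $\E\|Z_0\|=\E\|Z_1\|=1$. By
Lemma~\ref{lem:vertices}, \eqref{eq:weights}, \eqref{eq:tau-lower}, and the
last display, there are positive numbers $\varepsilon_n\to0$, independent of
$(u,f)$, such that
\[
 \E\|Q_{u,f}Z_1\|\geq1+(1-\varepsilon_n)\tau,\qquad
 \E\|Q_{u,f}Z_0\|\leq1+\varepsilon_n\tau .
\]
Using $\tau\leq1$ and \eqref{eq:tau-lower}, we conclude that \eqref{eq:test}
holds for every axial seminorm with
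\[
 \gamma=\frac{1-2\varepsilon_n}{1+\varepsilon_n}\cdot
 \frac{1-\lambda}{\sqrt n}=\frac{1-o(1)}{\sqrt n}.
\]
Lemma~\ref{lem:criteria}(ii) gives $\kappa_\AX(X)\geq(1-o(1))/(2\sqrt n)$.
\end{proof}

\section{Relation to Earlier Work and Discussion}\label{sec:comparison}

We now place the results among earlier separation and approximation theorems,
and identify the classical tools used in the proofs.

Superlinear separation of closed co-radiant sets in normed spaces is due to
Zaffaroni \cite{Z07}. In Banach spaces with a locally uniformly rotund norm,
he later obtained separators that are sums of a linear functional and a
multiple of the norm \cite{Z22}. Directional fineness and the axial family
were introduced in \cite{GMcones}. The norm correction and the classes
$\cK_\cF$ and $\cM_\cF$ come from \cite{GM}, which is the closest earlier
work. For convex directionally fine families in dimension at least two,
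Corollary~\ref{cor:separation} obtains the negative-level conclusions of
\cite[Theorem~5.1, Corollary~5.4, and Theorem~6.1]{GM} inside the smaller
class $\cK_\cF$. The corrected functions retain two advantages: they work on
the line, and they work for nonconvex families. Remark~\ref{rem:optimal}
shows that the generators alone can fail in both situations.

Shephard \cite{Shephard} proved that an indecomposable polytope can be
approximated by Minkowski sums from a closed homothety-invariant class only
if it belongs to that class; see also \cite[Chapter~3]{Schneider}. Once
Proposition~\ref{prop:reduction} is available, the mere positivity of
$\kappa_\CV(\ell_\infty^n)$ for $n\geq3$ follows by applying his theorem to
the cross-polytope. That argument gives no rate. Quantitative forms of
indecomposability were obtained for simplices by Bakaev, Brunck, and
Yehudayoff \cite{BBY}; see also \cite{BY}. Corollary~\ref{cor:minkowski}
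concerns the worst case over all symmetric bodies and gives bounds of
matching order. We know of no earlier determination of this order.

The planar case of Theorem~\ref{thm:john} rests on the classical fact that
symmetric planar convex bodies are zonoids. In Euclidean space, averages of
axial seminorms are sine transforms of measures on the sphere, which Maresch
and Schuster studied for isotropic measures \cite{MS}. The average in
Theorem~\ref{thm:john} also uses an isotropic measure, but evaluates the
projections in the given norm.

No novelty is claimed for the auxiliary Lemmas~\ref{lem:DR},
\ref{lem:kashin}, \ref{lem:spread}, and~\ref{lem:taylor}.
Lemma~\ref{lem:spread} is a first-moment relative of a theorem of Ball and
Prodromou on sections of the cube \cite{BPr}. Its proof uses the known device
of controlling the directional variation of a smooth density on a cube by its
Fisher information. Equiangular systems were used by K\"onig \cite{Konig} to
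construct spaces with projection constant asymptotic to $\sqrt n$, and this
suggested their use in Section~\ref{sec:sharp}.

The defect is not a projection constant, however. Since the approximating
seminorm can be rescaled, a lower bound on the norms of the projections does
not by itself bound the defect. One must show that every average varies over
the unit sphere. Proposition~\ref{prop:ridges} and Lemma~\ref{lem:vertices}
do this by comparing two distributions that are fixed before the seminorm is
chosen.

\section{Conclusions}\label{sec:conclusion}

For convex directionally fine families, the norm correction is needed for
co-radiant separation only on the real line. In all other spaces, two
generators give separation, the negative bipolar identity, and the cogauge
representation.

The axial generators reproduce the correction itself in every plane and every
infinite-dimensional Banach space, and completeness cannot be omitted. In
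dimension $n$ their worst-case error is asymptotic to $1/(2\sqrt n)$. For
$n\geq3$, no family of convex cones has a smaller worst-case order.

We have not determined the best constant in Theorem~\ref{thm:universal}. In
particular, we do not know whether $\sqrt n\,\sup_{\dim X=n}\kappa_\CV(X)$
also tends to $1/2$. A geometric description of the individual
finite-dimensional spaces with $\cK_\AX=\cM_\AX$ is likewise open. For
$n\geq3$ they include $\ell_1^n$ and $\ell_2^n$, but not $\ell_\infty^n$.

\end{document}
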